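# Uniqueness of the Residual Gradient Algorithm in Synchronous Reinforcement Learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

A synchronous reinforcement learning (RL) algorithm with linear function approximation is specified by the direction in which each transition moves the weights. Merke and Schoknecht (2004) left the residual gradient algorithm as the only such algorithm known to converge for arbitrary transitions. We prove that it is unique among all algorithms that can fit a single transition and interpolate values at absorbing states. Fix any discount factor in $(0,1)$ and any approximator with at least three features whose feature vectors are nonzero and connected by piecewise smooth paths. If the iterates of such an algorithm are bounded for arbitrary transitions, then it is the residual gradient algorithm, up to a weighting of the transitions and a fixed preconditioner. No regularity of the algorithm is assumed. We also determine the structure of the convergent algorithms that are unbiased. They are uniform RL algorithms on discontinuous approximators, and the number of weights they need is a covering number.

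## 1. Introduction

Reinforcement learning (RL) estimates the long-term value of the states of a Markov decision process from observed transitions. In a large state space the value function of a policy is commonly approximated by $\varphi(x)^\top w$, with features $\varphi$ and weights $w$. A transition from $x$ to $z$ with reward $r$ then has the temporal difference (TD) error $\delta=r+\gamma\varphi(z)^\top w-\varphi(x)^\top w$. The classical algorithms move $w$ by $\delta$ times a direction $c(x,z)$. TD(0) uses $c=\varphi(x)$ (Sutton, 1988), and the residual gradient (RG) algorithm uses $c=\varphi(x)-\gamma\varphi(z)$ (Baird, 1995).

Neither choice is satisfactory for arbitrary data. TD(0) converges under on-policy sampling (Tsitsiklis & Van Roy, 1997) but can diverge otherwise. The RG algorithm always converges, but it is biased under stochastic transitions and can be slow (Baird, 1995; Schoknecht & Merke, 2003b). The direction was therefore treated as a design parameter in (Schoknecht & Merke, 2003a). Among the alternatives to RG studied in (Merke & Schoknecht, 2002), only the *uniform RL algorithm* converged for all single transitions, and in (Merke & Schoknecht, 2004) it was shown to diverge for two. This leaves the question whether a better direction exists and has simply not been found.

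Later work has approached the problem from other sides. Gradient TD methods leave the framework by adding a second weight vector (Sutton et al., 2009). Conditions on the features are given in (Hutter et al., 2019; Ghosh & Bellemare, 2020), and exact conditions on the data for particular algorithms in (Wu et al., 2025). In adaptive filtering, a large class of nonlinear modifications of the regressor is known to be unstable (Sethares, 1992). To our knowledge, no earlier result determines the convergent directions for a fixed approximator.

Our main theorem does this for all algorithms that can solve two elementary tasks, and shows that only the RG direction remains. Its bias is therefore a consequence of convergence itself, and so is its slowness for local updates on a grid. For analytic approximators, including smooth neural networks, we obtain a version with exponential instability on an open set of data. Finally, we show that an unbiased convergent algorithm must be uniform on cells, and we construct approximators on which such an algorithm does converge.

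## 2. Convergence Results

Let $S$ be a set of states, let $0<\gamma<1$, and let the values of $\varphi:S\to\mathbb R^F$ span $\mathbb R^F$. For a *transition* $t=(x,z)\in S\times S$ put
$$d(t)=\varphi(x)-\gamma\varphi(z).$$
This is the negative of the vector $d$ in (Merke & Schoknecht, 2004). A *rule* is any map $c:S\times S\to\mathbb R^F$. Transitions $t_1,\dots,t_m$ with rewards $r\in\mathbb R^m$ give the iteration
$$w(k+1)=(I-\alpha CD^\top)w(k)+\alpha Cr, \tag{1}$$
where $C$ and $D$ have the columns $c(t_i)$ and $d(t_i)$. We use three properties.

**Stability.** The rule is *stable* if for every finite list of transitions and rewards there is an $\alpha>0$ such that (1) is bounded for every $w(0)$.

**Soundness.** The rule is *sound* if

- (S1) $d(t)\ne0$ implies $c(t)\neq0$, and
- (S2) if $\varphi(x_1),\dots,\varphi(x_F)$ are linearly independent, then so are $c(x_1,x_1),\dots,c(x_F,x_F)$.

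**Connectedness.** The approximator is *connected* if $0\notin\varphi(S)$ and any two points of $\varphi(S)$ are joined by a piecewise $C^1$ path in $\varphi(S)$.

Stability is weaker than convergence for arbitrary transitions. Without (S1) the algorithm cannot remove the TD error of some single transition. Without (S2) it cannot fit all rewards at $F$ absorbing states with independent features, which is plain interpolation. TD(0) and RG are sound on every connected approximator. Examples of connected approximators are hat functions on a connected triangulation, and B-splines, polynomials or Gaussian radial basis functions on a box.

We rely on the following result.

**Proposition 1** (Merke & Schoknecht, 2004, Theorem 1) *The iteration $w(k+1)=Aw(k)+b$ is bounded for every $w(0)$ if and only if $A$ has spectral radius at most one, its eigenvalues of modulus one are semisimple, and $b\in\mathrm{Im}(I-A)$. It converges for every $w(0)$ if and only if, in addition, no eigenvalue other than $1$ has modulus one.*

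Our main theorem is the following.

**Theorem 1** *Let the approximator be connected and $F\ge3$. If a rule is sound and stable, then there are an invertible matrix $M$ and a function $\lambda>0$ such that*
$$c(x,z)=\lambda(x,z)\,M\big(\varphi(x)-\gamma\varphi(z)\big)\quad\text{for all }x,z\in S. \tag{2}$$
*In particular, the fixed points of (1) are the minimisers of $\sum_i\lambda(t_i)\delta_i^2$. Conversely, if $M+M^\top$ is positive definite, then the rule (2) is sound, and for every list of transitions and rewards (1) converges for all small $\alpha>0$.*

The idea is that proposition 1 forces the map $d(t)\mapsto c(t)$ to preserve linear dependence and orientation. In suitable three-dimensional projections the rays through the vectors $d(t)$ fill an open cone, and there such a map is linear up to positive factors. These projections are then glued together. We need three lemmas, and we write $[\,\cdot\,]$ for the determinant of a list of vectors.

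**Lemma 1** *For a stable rule, any $F$ transitions satisfy*
$$\det C\ne0\ \Longrightarrow\ \det C\,\det D>0. \tag{3}$$

Proof: If $\det C\det D<0$, then $CD^\top$ has a negative eigenvalue, so $I-\alpha CD^\top$ has an eigenvalue greater than one. If $\det C\neq0=\det D$, choose $r$ with $Cr\notin\mathrm{Im}(CD^\top)$. In both cases proposition 1 excludes boundedness for every $\alpha>0$. ♢

The next lemma is a local form of the fundamental theorem of projective geometry. Its proof uses the net construction of Möbius (1827). Related forms appear in (Carter & Vogt, 1980; Shiffman, 1995).

**Lemma 2** *Let $(c(t),d(t))$, $t\in T$, be pairs of nonzero vectors in $\mathbb R^3$, any three of which satisfy (3). Suppose that the rays through the $d(t)$ form a nonempty open convex cone, and that for every nonempty open subcone $U$ the vectors $c(t)$ with $d(t)\in U$ span $\mathbb R^3$. Then there is an invertible $M$ with the following property. If two vectors $\hat c$ and $\hat d\neq0$ satisfy*
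$$[c(t),c(t'),\hat c]\,[d(t),d(t'),\hat d]\ge0\quad\text{for all }t,t'\in T,$$
*then $\hat c=\lambda M\hat d$ with $\lambda\ge0$.*

Proof: We may transform all $c$'s and all $d$'s by two matrices whose determinants have the same sign. Choose three pairs with independent $c$'s. By (3) we may assume that they are $(e_k,e_k)$, $k=1,2,3$. By convexity the cone contains every nonzero vector $u\ge0$. By (3), $c_k(t)\ne0$ implies $c_k(t)d_k(t)>0$.

Take $t_0$ with $d(t_0)$ on the ray of $(1,1,1)$, so that $c(t_0)\geq 0$. Suppose an entry vanishes, say $c_1(t_0)=0<c_2(t_0)$. For $t$ with $0<d_1(t)<d_2(t)$ we have
$$[c(t),c(t_0),e_3]=c_1(t)c_2(t_0)\ge0,\qquad [d(t),d(t_0),e_3]<0 .$$
Hence $c_1=0$ over an open subcone, contrary to the hypothesis. After a positive diagonal scaling we may thus assume $c(t_0)=(1,1,1)$.

Call a nonzero vector $u\ge0$ *fixed* if $c(t)$ and $d(t)$ both lie on its ray for some $t$. If $u$ lies in two distinct planes, each spanned by two fixed vectors, then $u$ is fixed. Indeed, for $d(t)$ on the ray of $u$, (3) puts $c(t)$ in both planes, and $c(t)\ge0$.

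Call a basis $(a,b,e)$ *good* if $a$, $b$, $e$ and $a+b+e$ are fixed. Then $a+b$ is fixed, because it lies in $\mathrm{span}(a,b)$ and in $\mathrm{span}(e,a+b+e)$. Likewise $a+e$ is fixed. So is $2a+b+e$, which lies in $\mathrm{span}(a+b,a+e)$ and in $\mathrm{span}(a,a+b+e)$. Therefore $(a,a+b,e)$ is good.

The standard basis is good, and goodness does not depend on the order. A vector with integer coordinates $k_1\ge k_2>0$, $k_3\ge0$ in a good basis has coordinates $(k_1-k_2,k_2,k_3)$ in the new one. By induction on the coordinate sum, all nonzero nonnegative integer vectors are fixed.

By density, $[u,u',\hat c]\,[u,u',\hat d]\ge0$ for all $u,u'\ge0$. For $u>0$ we can take $u'=u+\varepsilon v$ with any $v\in\mathbb R^3$. So the linear forms $[u,\cdot,\hat c]$ and $[u,\cdot,\hat d]$ have a nonnegative product. If $u$ is not parallel to $\hat d$, the first is a nonnegative multiple of the second, that is, $\hat c-\lambda_u\hat d\in\mathbb Ru$ with $\lambda_u\ge0$. Two choices of $u$ that form a basis with $\hat d$ give $\hat c=\lambda\hat d$. Undoing the transformations gives $M$. ♢

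**Lemma 3** *Let $\xi$ be a piecewise $C^1$ path in $\mathbb R^3\setminus\{0\}$ that spans $\mathbb R^3$. Then there are parameters $s,s'$, near which $\xi$ is $C^1$, such that for $p=\xi(s)$ and $q=\xi(s')$ each of the lists*
$$(\dot p,\ \dot q,\ p-\gamma q),\qquad(p,\ \dot p,\ q),\qquad(q,\ \dot q) \tag{4}$$
*is linearly independent.*

Proof: Ignore the finitely many break points and end points. Call $s$ *turning* if $\xi(s)$ and $\dot\xi(s)$ span a plane $\Pi(s)$. At the other parameters $\dot\xi$ is a bounded multiple of $\xi$. If a linear form $h$ annihilates all turning tangents, then $|h(\dot\xi)|\le L|h(\xi)|$ for a constant $L$. If $h$ also vanishes at one point of the path, Gronwall's inequality gives $h(\xi)\equiv0$, so $h=0$.

Thus the turning tangents are not all parallel, and the planes $\Pi(s)$ are not all equal. Some two turning parameters differ in both respects. To see this, take two with different planes. If their tangents are parallel, take a third with another tangent direction. Its plane differs from at least one of the two.

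For such a pair, $p-\gamma q$ and $q-\gamma p$ cannot both lie in $\mathrm{span}(\dot p,\dot q)$. Otherwise $p$ and $q$ would lie there too, and the planes would coincide. After a possible exchange, the first list in (4) is independent. The third is independent because $s'$ is turning. Since $\Pi(s')\neq\Pi(s)$, an arbitrarily small change of $s'$ achieves $q\notin\Pi(s)$. ♢

**Proof of theorem 1.** Put $\psi(x)=c(x,x)$, and choose states $y_1,\dots,y_F$ with independent features. By (S2) and lemma 1, the matrices with columns $\varphi(y_k)$ and $\psi(y_k)$ have nonzero determinants of the same sign. From now on we use stability only through (3). We may therefore transform $\varphi$ and $c$ so that $\varphi(y_k)=\psi(y_k)=e_k$.

Let a bar denote the restriction to any set $J$ of coordinates. Then the following hold.

- (P1) Any $|J|$ pairs $(\bar c(t),\bar d(t))$ satisfy (3). In particular, $c_k\neq0$ implies $c_kd_k>0$.
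- (P2) States with independent $\bar\varphi$ have independent $\bar\psi$.
- (P3) If $\bar\varphi(x),\bar\varphi(z)$ are independent, then $0\ne\bar c(x,z)\in\mathrm{span}(\bar\psi(x),\bar\psi(z))$.

(P1) and (P2) follow from (3) and (S2) by completing the given list with transitions $(y_k,y_k)$. For (P3), note that $d(x,z)$, $d(x,x)$, $d(z,z)$ are dependent. Hence $c(x,z)$, $\psi(x)$, $\psi(z)$ are dependent, since otherwise a completion to a basis would violate (3). Now apply (P2) and (S1).

*Step 1: turning pairs.* Call a pair of coordinates $\{i,j\}$ *turning* if $\xi_i\dot\xi_j\ne\xi_j\dot\xi_i$ at some smooth parameter $s_0$ of some piecewise $C^1$ path $\xi$ in $\varphi(S)$. We claim that there is then a constant $\mu>0$ with
$$c_i(t)d_j(t)=\mu\,c_j(t)d_i(t)\quad\text{for all }t. \tag{5}$$

Prolong $\xi$ so that it spans $\mathbb R^F$, and let $\Pi=\mathrm{span}(\xi(s_0),\dot\xi(s_0))$. Consider the maximal interval around $s_0$, possibly a point, on which $\xi$ stays in $\Pi$. The projection to the coordinates $i,j$ is injective on $\Pi$. So $(\xi_i,\xi_j)\ne0$ on this interval, and also on a slightly larger one. On the larger interval $\xi$ spans a space strictly containing $\Pi$, because $F\ge3$. Hence there is an $l$ such that, for $J=\{i,j,l\}$, this piece of $\bar\xi$ avoids $0$ and spans $\mathbb R^3$.

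Choose a state for every parameter of this piece, and apply lemma 3. By the first list in (4), the map $(\tau,s,s')\mapsto\tau(\bar\xi(s)-\gamma\bar\xi(s'))$, $\tau>0$, is a local diffeomorphism. We obtain an open set of parameter pairs on which (4) holds and whose rays fill an open convex cone. Let $T$ be the corresponding set of transitions. By (P3), $\bar c\ne0$ on $T$.

To apply lemma 2 it remains to check the spanning hypothesis. Suppose that over an open subcone all $\bar c(t)$ lie in a plane $W$. By (P2), the states with $\bar\psi\in W$ have their $\bar\varphi$ in one plane. A path that avoids $0$ and spans $\mathbb R^3$ is not contained in the union of a plane and a line through $0$. So there are states $x_1,x_2$ with $\bar\psi(x_k)\notin W$ and independent vectors $v_k=\bar\varphi(x_k)$.

If $t,t'$ lie over the subcone and $[\bar d(t),\bar d(t'),v_k]=0$, then (P1) gives $[\bar c(t),\bar c(t'),\bar\psi(x_k)]=0$. Hence $\bar c(t)$ and $\bar c(t')$ are parallel. The line spanned by $\bar c$ is therefore unchanged when $\bar d$ is scaled or moved along $v_1$ or $v_2$. So it is a constant line $\ell$ near any point of the subcone outside $\mathrm{span}(v_1,v_2)$.

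By (P3), $\ell\subset\mathrm{span}(\bar\psi(x),\bar\psi(z))$ for an open set of parameter pairs. Fix $z$ and take two nearby values of the first parameter. The second list in (4) and (P2) give $\ell=\mathbb R\bar\psi(z)$. But by the third list and (P2), nearby values of the second parameter have independent $\bar\psi(z)$. This is a contradiction.

Lemma 2 and (P1) now give $\bar c(t)=\lambda(t)M_J\bar d(t)$ with $\lambda(t)\geq0$ for *every* transition with $\bar d(t)\ne0$. The transitions $(y_k,y_k)$ show that $M_J$ is diagonal with positive diagonal entries. This proves (5).

*Step 2: the turning pairs form a connected graph.* Otherwise split the coordinates into two nonempty groups with no turning pair between them, and write a path as $\xi=(u,v)$ accordingly. Then $u_i\dot v_j=\dot u_iv_j$ for all $i,j$. Multiplying by $u_iv_j$ and summing gives $|u|^2v^\top\dot v=|v|^2u^\top\dot u$. So $|u|^2/|\xi|^2$ is constant along every path in $\varphi(S)$. This is impossible for a path between unit vectors from different groups.

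Choose a spanning tree of this graph. Rescale the coordinates of $c$ by positive factors so that $\mu=1$ on its edges, which preserves (P1)–(P3). Write $i\approx j$ if $c_id_j=c_jd_i$ for all transitions.

*Step 3: the relation $\approx$ is transitive.* Let $i\approx j\approx l$ with distinct indices. A bar now refers to $\{i,j,l\}$ and a tilde to $\{i,l\}$. Call $t$ *settled* if $c_i(t)d_l(t)=c_l(t)d_i(t)$. There are three ways to settle a transition.

- (A) If $d_j(t)\ne0$, then $\bar c(t)$ is a multiple of $\bar d(t)$.
- (B) Let $d_j(t)=0$, and let $\bar d(t)$ lie in the plane spanned by independent vectors $\bar d(t_1),\bar d(t_2)$, where $t_1,t_2$ have $d_j\ne0$ and $\bar c\neq0$. By (A) and (P1), $\bar c(t)$ lies in this plane and $c_j(t)=0$. So $\bar c(t)$ and $\bar d(t)$ lie on one line.
- (C) Let $t'$ be settled, $\tilde c(t')\ne0$, and $\tilde d(t')$ a nonzero multiple of $\tilde d(t)$. Then (P1) makes $\tilde c(t)$ a multiple of $\tilde c(t')$, so $t$ is settled.

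Suppose first that $\{i,l\}$ is turning, so that (5) holds for this pair with some $\mu$. There is a state $x$ with $\varphi_i(x)\varphi_l(x)\ne0$. One of the transitions $(x,x)$ and $(x,y_j)$ has $d_id_jd_l\ne0$, and both have $\bar c\ne0$. By (A), $\mu=1$.

Now suppose that $\{i,l\}$ is not turning. Along a path from $\varphi(x)$ to $e_j$, the vector $\tilde\xi$ keeps its direction until it first vanishes. So for every state $x$ there is a state $x'$ with $\tilde\varphi(x')=\gamma\tilde\varphi(x)$.

Let $t=(x,z)$ with $\tilde d(t)\neq0$, since otherwise $t$ is trivially settled. If $\tilde\varphi(x),\tilde\varphi(z)$ are dependent, (C) reduces $t$ to $(x,x)$ or $(z,z)$. We may thus assume that they are independent or that $x=z$. In both situations they are nonzero and $\tilde c(t)\ne0$.

Case 1: $\varphi_j(x)$ and $\varphi_j(z)$ are not both zero. If $d_j(t)\neq0$, use (A). Otherwise both are nonzero and $x\ne z$, and (B) applies with $(x,x)$ and $(z,z)$.

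Case 2: both are zero. If $(x',z')$ falls under case 1, use (C). Otherwise $\varphi_j(z')=0$, and
$$\bar d(t)=\bar d(x,y_j)-\bar d(z',y_j).$$
The two vectors on the right are distinct and have $j$-th entry $-\gamma$, so they are independent. Their transitions have $\bar c\ne0$ by (P3), and (B) applies.

Hence $i\approx l$. By step 2, all pairs of coordinates are related. So $c(t)=\lambda(t)d(t)$ whenever $d(t)\ne0$, with $\lambda(t)>0$ by (P1) and (S1). If $d(t)=0$, then $c(t)=0$ by (P1). Undoing the transformations gives (2).

*Converse.* The rule (2) is sound because $M$ is invertible. It turns (1) into $w\mapsto w-\alpha M\nabla E(w)$ with $E=\frac12\sum_i\lambda(t_i)\delta_i^2$, which identifies the fixed points. If $M+M^\top$ is positive definite and $\alpha$ is small, each step lowers $E$ by at least a fixed positive multiple of $|\nabla E|^2$. For a least squares objective, $|\nabla E|^2$ is comparable to $E-\min E$. So the steps decay geometrically, and the iteration converges. ♢

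Two examples show the role of the hypotheses.

First, let $c=d_je_j$, where $j$ is the largest index with $d_j\neq0$. On the weights that change, $CD^\top$ is triangular with positive diagonal, so (1) converges for small $\alpha$. On a grid this rule assigns parallel directions to independent vectors $d$. Thus (S2) cannot be dropped.

Second, suppose every $d(t)$ has at most two nonzero entries, and put $c_k=d_k^3$. For $v_k=w_k^3$, the numbers $c^\top v$ and $d^\top w$ have the same sign. Hence $v^\top CD^\top w>0$ unless $D^\top w=C^\top v=0$. It follows that $C$, $D$ and $CD^\top$ have equal rank, and that $\sum_kw_k^4$ strictly decreases along $\dot w=-CD^\top w$ outside $\ker D^\top$. The rule is therefore sound, and it converges for small $\alpha$ by proposition 1. This applies when $F=2$, and to continuous bumps with disjoint supports. Thus neither $F\ge3$ nor $0\notin\varphi(S)$ can be dropped.

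## 3. Application to Reinforcement Learning

Call a rule *unbiased* if, at every state, a zero expected TD error implies a zero expected update. Consider two equally likely successors $z,z'$ of $x$, with rewards that give the TD errors $1$ and $-1$. Unbiasedness requires $c(x,z)=c(x,z')$. So a rule is unbiased if and only if it has the form $c(x)$.

No rule (2) has this form. Therefore every sound and stable algorithm covered by theorem 1 misses the true value function of some stochastic problem, even though that function is representable and the data are unlimited.

### 3.1. Residual Gradient Algorithm

Consider the hat functions of a connected triangulation with at least three nodes. Call a rule *local* if $c_i(x,z)=0$ whenever $\varphi_i(x)=\varphi_i(z)=0$.

**Corollary 1** *A sound local rule converges for arbitrary transitions if and only if it has the form (2) with a positive diagonal $M$. For every such rule there are two transitions on which, for every convergent step size, the asymptotic convergence factor is at least $1-8(1-\gamma)^2$. On the same transitions TD(0) attains the factor $\gamma$.*

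Proof: Apply theorem 1. The transitions from a node to itself show that $M$ is diagonal, and stability on them makes the diagonal positive.

Now take the two transitions back and forth between nodes 1 and 2, with weights $\lambda_1,\lambda_2$. On these two coordinates $CD^\top$ has positive eigenvalues $\nu_1\geq\nu_2$. Its determinant is $\lambda_1\lambda_2M_{11}M_{22}(1-\gamma^2)^2$, and its trace is at least $\lambda_1M_{11}+\lambda_2M_{22}$. Therefore $\nu_2/\nu_1\le4\det/\mathrm{tr}^2\le(1-\gamma^2)^2$. Convergence requires $\alpha\nu_1<2$, so $1-\alpha\nu_2\ge1-8(1-\gamma)^2$. For TD(0) with $\alpha=1$, the iteration matrix has the eigenvalues $\pm\gamma$ on these coordinates. ♢

For analytic approximators and rules, soundness can be replaced by a spanning condition, and the divergence survives perturbation of the data.

**Theorem 2** *Let $S\subset\mathbb R^n$ be open and connected. Let $\varphi$ and $c$ be real analytic, and let the values of each span $\mathbb R^F$, $F\ge3$. Then at least one of the following holds.*

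1. *There are an invertible $M$ and a function $\lambda\ge0$ such that (2) holds wherever $d\neq0$.*
2. *On a nonempty open set of lists of $F$ transitions, $I-\alpha CD^\top$ has an eigenvalue greater than one for every $\alpha>0$.*

Proof: If $\det C\det D<0$ for some list, the second statement holds. Assume $\det C\det D\ge0$ throughout. Neither analytic factor vanishes identically, so both are nonzero for some list. Transform $c$ and $\varphi$ so that $c=d=e_k$ at its $k$-th transition. As in (P1), the inequality passes to any three coordinates, which we denote by a bar.

Take a ball on which $\bar\varphi\ne0$. By analyticity $\bar\varphi$ spans $\mathbb R^3$ there. Lemma 3, applied along a polygonal path in the ball, gives a transition at which $(\tau,t)\mapsto\tau\bar d(t)$ is a submersion. So there is a nonempty open set $T$ on which this holds and $\bar c\ne0$. Shrink $T$ so that its rays form an open convex cone.

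If three transitions in $T$ have dependent $\bar d$'s, a small perturbation gives their determinant either sign. Their $\bar c$'s must then be dependent too, so (3) holds on $T$. The spanning hypothesis of lemma 2 holds by analyticity. Hence $\bar c=\lambda\bar M\bar d$ with $\lambda\geq0$ wherever $\bar d\neq0$, and the chosen list shows that $\bar M$ is positive diagonal.

Applying this to triples that contain the coordinate 1, we find constants $m_j>0$ with $c_j=(c_1/d_1)m_jd_j$ and $c_1/d_1\ge0$ on the dense set $\{d_1\neq0\}$. Continuity gives the first statement. ♢

The spanning assumptions can always be arranged, provided that the functions $\varphi(\cdot)^\top c(t)$ span at least three dimensions. The nonzero eigenvalues of $CD^\top$ are those of $D^\top C$, which depends only on these functions. So we may take a basis of their span as the features.

Theorem 2 also applies to a nonlinear analytic approximator $V(x,w)$, such as a tanh network, with analytic directions $c(t,w)$. Fix $w^*$ and choose rewards for which all TD errors vanish at $w^*$. The Jacobian of the update at $w^*$ is the matrix in (1) for $\varphi=\nabla_wV(\cdot,w^*)$. Under the spanning assumptions, either $c(\cdot,w^*)$ is a weighted and preconditioned residual gradient, or this exact solution is unstable for an open set of transition lists.

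### 3.2. Uniform RL Algorithm

The uniform RL algorithm uses a direction $c(x)$ that is constant on each open simplex. It is unbiased but violates (S2). We now treat unbiased rules with $c(x)\ne0$ on arbitrary approximators, without assuming soundness.

Iterates that start in the span of the directions stay there. We therefore restrict the approximator to this span, which preserves stability. For a function $f$ put $\mathrm{osc}_Bf=\sup_Bf-\inf_Bf$.

**Theorem 3** *Let $c(x)\neq0$ be a stable unbiased rule whose directions span $\mathbb R^F$.*

*(a) If $\varphi(S)$ is a connected set, then $F=1$.*

*(b) Let $\gamma>1/2$, put $\eta=(1-\gamma)/\gamma$, and let the constants be representable. Then $S$ is partitioned into $F$ cells, on each of which $c$ is constant up to a positive factor. Every cell $B$ and every representable $f$ satisfy $\mathrm{osc}_Bf\le\eta\,\mathrm{osc}_Sf$.*

Proof: Let $K$ be the convex hull of $\varphi(S)$, and let $c(x_1),\dots,c(x_F)$ be independent. By (3), $\det D$ has the same strict sign for all successors of these states. Multilinearity gives
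$$[\varphi(x_1)-\gamma u_1,\dots,\varphi(x_F)-\gamma u_F]\ne0\quad\text{for all }u_i\in K. \tag{6}$$

(a) By (6), two states with independent directions satisfy $\varphi(x_1)-\varphi(x_2)\notin\gamma(K-K)$. The set $K-K$ is a neighbourhood of $0$ in its linear span. So the line spanned by $c$ is a locally constant function on $\varphi(S)$, and hence constant.

(b) Every representable $f$ satisfies
$$\mathrm{osc}_{\{x_1,\dots,x_F\}}f\ \ge\ \gamma\,\mathrm{osc}_Sf. \tag{7}$$
This is related to the flat extrema condition in (Hutter et al., 2019). If (7) fails, the left side is less than $\gamma(f(z)-f(z'))$ for some $z,z'$. Add a constant so that $\min_if(x_i)=\gamma f(z')$. Then every $f(x_i)$ lies in $\gamma[f(z'),f(z)]$. The nonzero weight vector of $f$ is thus orthogonal to all columns in (6) for suitable $u_i$, a contradiction.

By (3) the $\varphi(x_i)$ form a basis. For any state $x$ write $\varphi(x)=\sum_jp_j\varphi(x_j)$ and $c(x)=\sum_j\mu_jc(x_j)$. Then $\sum_jp_j=1$. Apply (7) to the function that is $1$ at those $x_j$ with $p_j<0$ and $0$ at the others. This gives
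$$b:=\sum_j\max(-p_j,0)\le\eta<1. \tag{8}$$

Let $\mu_i\ne0$. Replacing $x_i$ by $x$ keeps the directions independent, and (3) gives $\mu_ip_i>0$. In the new basis $\varphi(x_i)$ has the coordinates $1/p_i$ and $-p_j/p_i$, and these also obey (8). A negative $p_i$ would give both $|p_i|<1$ and $1/|p_i|<1$. So $p_i>0$, and
$$a:=\sum_{j\ne i}\max(p_j,0)\le\eta p_i.$$
Thus $p_i$ is the unique largest coordinate. Only one $\mu_i$ can be nonzero, and it is positive. This defines the cells.

Since $p_i=1+b-a$, the case $a>b$ gives $a\le\eta$. So $\frac12\|p-e_i\|_1=\max(a,b)\le\eta$, and therefore $|f(x)-f(x_i)|\le\eta\,\mathrm{osc}_Sf$. Any state in the cell can serve as $x_i$. ♢

Part (a) shows that no unbiased rule that uses every transition can repair the uniform algorithm on a continuous grid. Part (b) shows that a uniform update is nevertheless the only candidate, so it is the approximator that has to change.

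Let $\mathcal U$ be a finite-dimensional space of bounded functions containing the constants. Let $N(\kappa)$ be the least number of cells in a partition of $S$ with $\mathrm{osc}_Bf\le\kappa\,\mathrm{osc}_Sf$ for all cells $B$ and all $f\in\mathcal U$. Let $F^*$ be the least number of weights of a rule as in theorem 3 whose approximator contains $\mathcal U$.

**Corollary 2** *For $\gamma>1/2$,*
$$N\Big(\frac{1-\gamma}{\gamma}\Big)\le F^*\le N\Big(\frac{1-\gamma}{5}\Big).$$
*The upper bound is achieved by a uniform rule that converges for arbitrary transitions.*

Proof: The lower bound is theorem 3(b). For the upper bound let $\kappa=(1-\gamma)/5$, take a corresponding partition, and choose a state $x_j$ in each cell. Let $j(x)$ be the cell of $x$. For $f\in\mathcal U$ we have $(1-2\kappa)\,\mathrm{osc}_Sf\le2\max_j|f(x_j)|$, and so
$$|f(x)-f(x_{j(x)})|\le\theta\max_j|f(x_j)|,\qquad\theta=\frac{2\kappa}{1-2\kappa}.$$
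By the Hahn–Banach theorem there are vectors $v(x)$, with $\|v(x)\|_1\le\theta$ and $v(x_j)=0$, such that $f(x)-f(x_{j(x)})=\sum_jv_j(x)f(x_j)$ on $\mathcal U$. Put
$$\varphi(x)=e_{j(x)}+v(x),\qquad c(x)=e_{j(x)}.$$
These features represent $\mathcal U$ exactly.

Convergence follows from a maximum norm argument of the kind used in (Gordon, 1995; Tsitsiklis & Van Roy, 1996). If $m_j$ transitions start in cell $j$, then (1) reads
$$w_j\ \leftarrow\ (1-\alpha m_j)w_j+\alpha\sum\big(r+\gamma\varphi(z)^\top w-v(x)^\top w\big),$$
where the sum runs over these transitions. In the maximum norm each summand has Lipschitz constant at most $\gamma+(1+\gamma)\theta\le1-(1-\gamma)/5$. Weights of unvisited cells do not change. For $\alpha\le1/m$ the update of the others is a contraction. ♢

The same estimate holds when the successor value is a maximum over finitely many actions, so this algorithm also converges for control.

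As an example, let $\mathcal U$ be spanned by the hat functions of the Kuhn triangulation of $[0,1]^n$ with mesh width $h$. Partial derivatives are bounded by $\mathrm{osc}_Sf/h$, so cubes of side $\kappa h/n$ are admissible cells. For $\kappa<1$, the ramps across single grid intervals show that no admissible cell is wider than $2\kappa h$ in any coordinate. Hence $F^*$ is of order $((1-\gamma)h)^{-n}$, with constants that depend only on $n$.

## 4. Conclusions

On every connected approximator with at least three features, a sound algorithm that stays bounded for arbitrary transitions is the residual gradient algorithm, up to weighting and preconditioning. For discount factors above $1/2$, an unbiased stable algorithm that uses every transition and can learn constants must be uniform on cells. Such an algorithm exists for every bounded linear approximator after an enlargement, whose size we have bounded from both sides. We have not classified all rules that are both unsound and biased, nor the admissible preconditioners of nonlocal rules. On a continuous approximator, any nontrivial algorithm that is both convergent and unbiased must discard transitions or leave the framework (1), as gradient TD methods do.
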